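# When Can Sampling Take the Place of Manipulation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The law relating Y to X is "observable" if units that happen to have X = x are distributed, in Y, like units forced to have that value. We ask when a law can be *made* observable by choosing which units to sample, using a given set of screening variables. We assume finite-valued variables, a known directed acyclic graph that may have hidden vertices, and a positive distribution of the screening variables. A polynomial-time graphical test separates two cases. In the first, every model has a suitable sampling rule. In the second, provided the variables the sampler cannot see have enough values, almost every model has none, even if negative weights are allowed. In the first case, for every population with strictly positive mechanisms, we describe all the rules that are correct whatever the unseen part of the model may be. The largest correct sample then solves a linear program. A second test decides whether the sample can be chosen without experimental information. It implies that every identifiable effect on a single outcome of some of its direct causes is reproduced exactly by a sample of treated units chosen without looking at any outcome.

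---

An investigator who cannot assign a treatment can often choose whom to study. A registry may list the histories and prescriptions of millions of patients, while outcomes have to be collected one patient at a time. A school district may know every child's test scores and reading program, but be able to follow only a few hundred children into adulthood. One would like to pick the subjects so that their outcomes, when they arrive, can be read as the results of an experiment.

Pratt and Schlaifer (1988) called a law observable when no such care is needed. Spirtes, Glymour, Scheines, Meek, Fienberg and Slate (1991) gave a sufficient, and "almost necessary," graphical condition for observability. They also represented the act of sampling by a vertex S, and determined when conditioning on S leaves conditional probabilities unchanged. In their treatment the sampling property can spoil a prediction but is not used to repair one. Their sampling theorems assume that the distribution including S is faithful, and a designed sample is usually unfaithful on purpose (Mansournia, Hernán and Greenland, 2013).

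Putting their two subjects together raises three questions:

(i) When is there a sampling property that makes the law observable in the sample?

(ii) Which properties do so, and how large a sample can they keep?

(iii) When can such a property be found from the screening data alone, as Rubin (2008) requires of a good observational design?

We answer all three for finite-valued variables. The answer to the first is again a sufficient and almost necessary condition, with "almost" meant in the sense of Lebesgue measure.

## 2. Adjustment, Identification and Four Examples

In the diagrams a double arrow stands for an unmeasured common cause. The sampler sees every named variable except Y.

In Rubin's (1977) example, treatment is assigned on the basis of a pre-test Z.

> Z → X → Y, Z ↔ Y
>
> Figure 1

Keep each unit having X = x with probability proportional to 1/P(x | Z). The outcomes of the units kept are distributed as if x had been forced on the whole population. This is covariate adjustment carried out by sampling.

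Sampling can do more than adjustment. The "napkin" graph (Pearl and Mackenzie, 2018) has no valid adjustment set.

> A → B → X → Y, A ↔ X, A ↔ Y
>
> Figure 2

Fix b, and keep units having B = b with probability proportional to 1/P(b | A). The result looks like a population in which B was forced. In that population the only back-door path from X to Y is blocked at the collider A, so its treated members form an experimental sample.

Sampling can also do less than identification.

> X → M → Y, X ↔ Y
>
> Figure 3

Here Pearl's (1995) front-door formula gives the effect, but it uses the outcomes of untreated units. We will see that in general no selection of treated units on the basis of M reproduces the experiment.

Finally, a correct sample can exist although the effect is not identifiable.

> X → M → Y, X ↔ M
>
> Figure 4

It suffices to select treated units so that M has its experimental distribution. That distribution cannot be learned by observation, but it can be learned from a trial in which Y is never recorded.

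Graphical conditions are known for the correctness of particular formulas. These include adjustment (Shpitser, VanderWeele and Robins, 2010), the front-door formula (Wu and Robeva, 2026; arXiv:2612.17270) and the napkin formula (arXiv:2612.42691). Our questions range over all possible weights. Identifiability was characterized by Tian and Pearl (2002), Shpitser and Pearl (2006) and Huang and Valtorta (2006). Jung, Tian and Bareinboim (2020) and Bhattacharya, Nabi and Shpitser (2022) represent identifiable effects by weighting. Our constructions of sampling rules use Tian and Pearl's calculus and are close to these representations.

What is new is chiefly the converses, which do not follow from the completeness of identification. Completeness supplies two models that disagree about an effect. As Figure 4 shows, each of the two may still have a correct sample of its own. We need a single model with no correct sample, and then almost every model. We also need to show that our list of correct rules omits none. The proofs use the parity constructions of Shpitser and Pearl, and the perturbations by products of zero-sum functions that Evans (2018) applied at the uniform distribution. We make these perturbations at an arbitrary model with positive mechanisms.

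## 3. Graphical Causal Models

Let G be a directed acyclic graph whose variables have finitely many values, at least two each. A *model* gives each variable v a mechanism $p_v$, its conditional distribution given its parents in G. The population distribution P is the product of the mechanisms. Forcing a set X to the value x deletes the mechanisms of X and yields $P_x$. This is the Manipulation Condition of Spirtes et al.

A set W containing X is the set of *screening variables*. All other variables are *unseen*: they are unmeasured, or measured only after selection. The values of the screening variables are fixed throughout, while unseen variables may have any finite number of values. A model is *positive* if P(w) > 0 for all w. "Almost every model" refers to Lebesgue measure on the mechanisms, for given numbers of values.

A *sampling rule* includes a unit in the sample (S = 1) with probability s(W). Let O be any set of variables, the *target*. The rule *imitates* the manipulation if $P(O \mid S=1)=P_x(O)$. A real function h is a *valid weighting* if

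$$\sum_w h(w)P(w,o)=P_x(o)\quad\text{for all } o.$$

Imitating rules are just the valid nonnegative weightings, rescaled to lie in [0, 1].

Taking O = X ∪ Y forces every sampled unit to have X = x, so imitation then says that the law of Y is observable in the sample. Rules for different x select disjoint units and can be combined. Taking O = Y allows untreated units to stand in for treated ones.

Form $G^*$ by adding a new vertex $*$ whose parents are the members of O, and put $W^*=W\cup\{*\}$. Call a directed path *covert* if its interior vertices are unseen. For distinct u, v in $W^*$, write u → v if there is a covert path from u to v. Write u ↔ v if some unseen variable has covert paths to both. This is the latent projection of $G^*$. From now on "parent" and "child" refer to it unless we say otherwise.

A set is *connected* if its own double arrows connect it. Its maximal connected subsets are its *districts*. A member of T is *childless in T* if it has no child in T.

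Let D consist of $*$ and the members of W∖X that have a directed path to $*$ avoiding X. Let C be the district of D containing $*$.

**Definition.** An *obstruction* for a district K of D is a connected set T with $K\subsetneq T\subseteq W^*$ in which every member of T∖K has a child in T.

An obstruction is a form of Shpitser and Pearl's hedge. Hedges at prescribed districts also govern transportability (Bareinboim and Pearl, 2012). Whether K has an obstruction can be decided in polynomial time (Lemma 1).

For T ⊆ W, let Q[T](w) be the probability that T has the values given by w when W∖T is forced to the values given by w. Thus Q[W] = P(W), and Q[T](w) ≥ P(w). For T containing $*$ and a function g of O, define $Q_g[T](w)$ as the expectation of g(O) times the indicator that $T\setminus\{*\}$ has the values given by w, under the manipulation of W∖T. We use four facts due to Tian and Pearl. The first three hold also for $Q_g$, with the subscript on whichever set contains $*$.

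**(F1)** Q[T] depends only on the values of T and its parents.

**(F2)** If $v\ne *$ is childless in T, then $\sum_v Q[T]=Q[T\setminus\{v\}]$.

**(F3)** If T′ is a union of districts of T, then Q[T] = Q[T′] Q[T∖T′].

**(F4)** In that case, if T ⊆ W and the model is positive, Q[T′] is obtained from Q[T] by sums, products and quotients.

## 4. Sampling and Observability

### 4.1 The Existence of a Correct Sample

**Theorem 1.**

(a) *If C has no obstruction, then in every positive model some sampling rule imitates the manipulation. The rule can be computed from P(W) and $P_x(W)$.*

(b) *If C has an obstruction, there is a number L such that, whenever every unseen variable has at least L values, almost every model has no valid weighting, even one with negative weights.*

The proofs of the theorems are given in the Appendix.

Take O = {X, Y}. In Figures 1, 2 and 4 the district $C=\{*\}$ has no obstruction. In Figure 3 it has the obstruction $\{X,*\}$, which disappears if the target is Y alone. So the front-door effect can be imitated, but in general only by a sample containing untreated units.

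Almost every model is faithful (Meek, 1995), so the Faithfulness Condition gives no escape from part (b). Some condition on the numbers of values is needed, however. If confounders have few values and the screening variables have many, weights can exist for reasons of dimension, as in proximal inference (Miao, Geng and Tchetgen Tchetgen, 2018). If the outcome is binary, two strata with different outcome rates can be combined, with signed weights, to give any rate. Even with a binary outcome, failure is not exceptional.

**Corollary 1.** *Let O = X ∪ {Y}, where Y is unseen and has no children in G. If C has an obstruction, then for suitable numbers of values of the other unseen variables there is a nonempty open set of models, with Y binary, in which no sampling rule imitates the manipulation.*

### 4.2 All the Correct Samples

Two steps can be applied to a set T containing $*$, and at the same time to a function of w.

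- *Deletion:* remove a member $v\neq *$ that is childless in T, and sum the function over v.
- *Restriction:* replace T by its district T′ containing $*$, and divide the function by Q[T∖T′].

By (F2) and (F3), each step turns $Q_g$ of the old set into $Q_g$ of the new one. A *reduction* ρ is a sequence of steps starting from $W^*$. Write $T_\rho$ for its last set. By (F2) and (F4), $Q[T\setminus\{*\}]$ at each stage, and every divisor, is computed from P(W).

The steps are linear. So the value at w of the final function is the inner product of the initial function with a nonnegative function $k_{\rho,w}$, computed from P(W). In particular,

$$E\,[\,k_{\rho,w}(W)\,g(O)\,]=Q_g[T_\rho](w). \tag{1}$$

Weighting by $k_{\rho,w}$ thus reads off one cell of an experiment on the variables outside $T_\rho$.

If C has no obstruction, some reduction ρ ends at C. The weighting used in Theorem 1(a) is

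$$h_0=\sum_w Q[D\setminus C](w)\,k_{\rho,w}. \tag{2}$$

The sum runs over the values of $D\setminus\{*\}$, with X = x and the remaining coordinates fixed arbitrarily.

For any reduction ρ, call $k_{\rho,w}-k_{\rho,w'}$ an *exchange* if w and w′ agree on $T_\rho$ and its parents. It trades one setting of irrelevant variables for another. By (1) and (F1), adding an exchange to a weighting leaves the weighted distribution of O unchanged. Let $\mathcal N$ be the linear span of the exchanges. The next theorem says that there is no other freedom.

**Theorem 2.** *Suppose C has no obstruction. Fix any model in which the mechanisms of the screening variables are strictly positive. A weighting h is valid in all models having the same P(W) and $P_x(W)$ as this one if and only if $h-h_0\in\mathcal N$.*

No genericity is assumed. The exchanges are dual to the equality constraints of the nested Markov model (Evans and Richardson, 2019). Evans (2018) proved that the distributions generated by a graph with hidden variables have the full dimension those constraints allow. Theorem 2 rests on a corresponding fact about the conditional distribution of the target, which we prove at every model with positive mechanisms.

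**Corollary 2.** *Under the assumptions of Theorem 2, the largest fraction of the population kept by a rule that imitates the manipulation in all those models is*

$$\max\{\,t:\ s-t\,h_0\in\mathcal N\ \text{ for some } s \text{ with } 0\le s\le 1\,\}.$$

*Given several targets, each satisfying these assumptions, one rule serves them all exactly when it meets the corresponding constraint for each, with the same t > 0.*

This follows because $E\,h_0(W)=1$ and exchanges have mean zero, so that t = E s(W).

In Figure 1 there are no nonzero exchanges. Inverse probability sampling is the only correct rule, and it can keep the fraction $\min_z P(x\mid z)$.

In Figure 2 every reduction is an initial part of one sequence: restrict to $\{A,X,*\}$, delete A, and restrict to $\{*\}$. Put $\pi(b)=\sum_aP(a)P(x\mid a,b)$. The correct nonnegative weightings are exactly

$$\frac{\mathbf 1\{X=x\}\;q(B)}{\pi(B)\,P(B\mid A)},$$

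where q is any probability distribution. Hence the largest correct sample contains the fraction $\sum_b\pi(b)\min_aP(b\mid a)$ of the population.

## 5. Design Without Outcomes

The rule in Theorem 1 may need an experiment on the screening variables. The other districts of D decide whether that experiment can be avoided.

**Theorem 3.** *The following are equivalent.*

(a) *There is a sampling rule, computed from P(W) alone, that imitates the manipulation in every positive model.*

(b) *There is a randomized procedure, given the graph but no probabilities, that reads the screening variables of independently drawn units and almost surely selects one. In every positive model, the target of the selected unit has exactly the distribution $P_x(O)$.*

(c) *No district of D has an obstruction.*

*If these fail and the unseen variables have enough values, then for almost every model no weighting is valid in all the models that share its distribution of W.*

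Repeating the procedure in (b) produces distinct, real units whose targets are independent draws from the experimental distribution. Any exact test or confidence interval for one arm of a randomized trial applies to them unchanged.

**Corollary 3.** *Let Y be a single unseen variable that is not an ancestor of any member of X, and let O = X ∪ {Y}. The conditions of Theorem 3 hold if and only if $P_x(Y)$ is identifiable from positive distributions of W ∪ {Y} in the graph obtained by adding an edge from each member of X to Y.*

So outcome-blind selection of treated units can exploit everything identification can, except an assumption that the treatment has no direct effect. If those edges are already present, every identifiable effect can be obtained by design.

The case O ⊆ W has a consequence for identification itself. The usual completeness proofs exhibit one pair of models for each unidentifiable effect. Lemma 3 below shows that, when hidden variables have enough values, almost every model belongs to such a pair.

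## 6. Conclusion

Whether a correct sample exists depends on one district of the graph. Whether it can be found without an experiment depends on all the districts of D. The correct samples differ only by exchanges.

These results assume finite variables and a known graph. The linear program can be large, and we have not studied the error made by estimating its coefficients.

We also have no graphical test for whether one sample can serve several targets separately, although Corollary 2 decides this for a given population. The requirement is weaker than serving them jointly. Suppose X ↔ A ↔ Y₁ and A → B → Y₂, with W = {X, A, B}. Keeping treated units with probability proportional to P(B)/P(B | A) serves both {X, Y₁} and {X, Y₂}. Yet $\{X,A,*\}$ is an obstruction for the target {X, Y₁, Y₂}.

## Appendix

We first recall why (F1)–(F4) hold. Q[T](w) is the sum, over the unseen variables, of the product of their mechanisms and those of T, with W held at w. In $Q_g$ the function g is the factor for $*$. Unseen variables with no covert path into T sum out. What remains mentions only T and its parents, mentions a childless v only in $p_v$, and splits over the districts of T. This gives (F1)–(F3).

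For (F4), let $T^i$ be the first i members of T in a causal order. Then (F2) gives each $Q[T^i]$. By (F3), Q[T′] is the product of the ratios $Q[T^i]/Q[T^{i-1}]$ over those i for which the i-th member lies in T′.

**Lemma 1.** *Let K be a district of D. Start from $W^*$. As long as either move shrinks the current set, pass to its district containing K, or delete a childless member outside K. The process ends at K if and only if K has no obstruction. Every obstruction meets X.*

Proof. An obstruction is connected, and its members outside K have children in it, so it survives every move. Conversely, a final set other than K is an obstruction.

Every member of an obstruction T has a directed path within T to K. If T missed X, it would lie in D. Being connected, it would then lie in the district K, which is impossible. Q.E.D.

**Proof of Theorem 1(a).** By Lemma 1 a reduction ends at C, so $h_0\ge0$ is defined. Now $E_x\,g(O)$ is the sum of $Q_g[W^*\setminus X]$ over W∖X, at X = x. A variable outside D ∪ X has no child in D. Such variables can therefore be summed out by (F2), in reverse causal order. By (F3) and (1),

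$$E_x\,g(O)=\sum_{D\setminus\{*\}}Q_g[D]=\sum_{D\setminus\{*\}}Q[D\setminus C]\,Q_g[C]=E\,[h_0(W)g(O)].$$

Since g is arbitrary, $h_0$ is valid.

The same summation shows that, at X = x, $Q[D\setminus\{*\}]$ is a margin of $P_x(W)$. The set D∖C is a union of districts of $D\setminus\{*\}$, so (F4) computes Q[D∖C] from that margin. Q.E.D.

For the converses, let $*$ be a variable with values ±1. An *enlargement* of a model is a model for the same graph in which each unseen variable has an additional coordinate. We call the variables without these coordinates the *original* variables.

**Lemma 2.** *Take a model for $G^*$. Let $K_1,\dots,K_m\subseteq W^*$ be connected sets with a common member, and suppose their members have strictly positive mechanisms. For $v\in K_j$, let $\psi^j_v$ be a function of v, its parents in $G^*$ and its parents in the projection, which sums to zero over v.*

*For every small η > 0 there is an enlargement with the following property. Under manipulation of any Z ⊆ W, possibly empty, the original variables have the distribution*

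$$\prod_{v\notin Z}p_v\;+\;\eta\sum_{j:\,K_j\cap Z=\emptyset}\ \prod_{v\in K_j}\psi^j_v\prod_{v\notin K_j\cup Z}p_v. \tag{3}$$

*Mechanisms in $W^*$ outside the sets $K_j$ are unchanged.*

Proof. For each j choose a spanning tree of double arrows in $K_j$. For each edge of each tree, generate an independent fair sign at an unseen variable that has covert paths to both ends of the edge.

Let the new coordinate of each unseen variable record the signs generated there and the complete values of its parents in $G^*$. Its original coordinate keeps its mechanism. Each $v\in W^*$ can now read its parents in the projection and the signs on its own tree edges.

Let $\sigma^j_v$ be the product of the signs on the edges of tree j at v. Give v the mechanism

$$p_v+\sum_{j:\,v\in K_j}\eta^{1/|K_j|}\,\sigma^j_v\,\psi^j_v .$$

For small η this is a probability distribution.

Multiply the mechanisms outside Z, expand, and average over the signs. A term survives only if, for each j, the vertices contributing their j-th summand include both ends or neither end of every edge of tree j. Those vertices therefore form the empty set or all of $K_j$. The sets $K_j$ have a common member, so at most one j is used. The surviving terms are those in (3). Q.E.D.

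**Lemma 3.** *Suppose a district K of D has an obstruction, and every unseen variable has at least $2^{|W|}$ values. Then almost every model for G has an enlargement, with distribution P′, that gives the original variables the same population distribution and satisfies the following.*

(a) *If K = C, some function g of the enlarged target has $E'[g\mid W]=0$ and $E'_x\,g\ne0$.*

(b) *If K ≠ C, the original target has $P'_x(O)\ne P_x(O)$.*

Proof. We may assume that the mechanisms are strictly positive. If K = C, let $*$ be an independent fair sign. Otherwise give it the mechanism $(1+*\,\gamma(O))/2$, with γ to be chosen.

Let χ(v) be +1 and −1 on two chosen values of v and 0 on any others, with $\chi(*)=*$. For each $u\in D\setminus\{*\}$ choose a child c(u) in D. For v in D put

$$\varphi_v=\chi(v)\prod_{u:\,c(u)=v}\chi(u),$$

and write $\varphi_K=\prod_{v\in K}\varphi_v$. Each $\varphi_v$ sums to zero over v.

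Let T be the obstruction and J = T∖K. For each u in J choose a child d(u) in T. For each configuration a of J, choose values $a'_u\ne a_u$ and define

$$I^a_v=\prod_{u\in J:\,d(u)=v}\mathbf 1\{u=a_u\},$$

$$\psi^a_v=\begin{cases}\varphi_v\,I^a_v,& v\in K,\\[2pt] p_v(a_v\mid\cdot)\,\big(\mathbf 1\{v=a_v\}-\mathbf 1\{v=a'_v\}\big)\,I^a_v,& v\in J.\end{cases}$$

Here $p_v(a_v\mid\cdot)$ is evaluated at the actual values of v's parents in G. Each $\psi^a_v$ sums to zero over v. In the product over T, the indicator held by d(u) removes the term $\mathbf 1\{u=a'_u\}$. Hence

$$\sum_a\prod_{v\in T}\psi^a_v=\varphi_K\prod_{v\in J}p_v. \tag{4}$$

Apply Lemma 2 to the set K with the functions $\varphi_v$, together with one copy of T for each a. On that copy use the functions $\psi^a_v$, with one of them negated.

When Z is empty, the added terms in (3) cancel by (4). So the joint distribution of the original variables and $*$ is unchanged.

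When Z = X, only the term for K remains, because T meets X and K does not. The expectation of $*$ under the manipulation therefore changes by ηΔ, where

$$\Delta=\sum\,*\;\varphi_K\prod_{v\notin K\cup X}p_v ,$$

and the sum is over all the original variables outside X, including $*$.

Δ is a polynomial in the mechanisms and γ. To see that it is not identically zero, let the unseen variables relay the signs of the screening variables. Let each v in D∖K take the value whose sign is the product of the χ(u) with c(u) = v. Then $\varphi_v=1$ on D∖K whenever the members of K have nonzero signs. Also $\prod_{v\in D}\varphi_v=*$, because every other sign occurs twice. Thus $\varphi_K=*$ at each of the $2^{|K|}$ sign patterns of K, and $\Delta=2^{|K|}$. It follows that Δ ≠ 0 for almost every model, with a suitable γ.

If K = C, put $g=E'[*\mid O]$. The sign $*$ is still independent of W in the population, so $E'[g\mid W]=0$, while $E'_xg=\eta\Delta$.

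If K ≠ C, then $*\notin T$, since $*$ has no child. Its mechanism is unchanged, and so $E'_x\gamma(O)-E_x\gamma(O)=\eta\Delta$. Q.E.D.

**Proof of Theorem 1(b).** For any model, let R be the matrix with entries P(w, o), whose rows are indexed by w. Let R⁺ be R with the additional row $P_x(o)$. A valid weighting exists exactly when R and R⁺ have the same rank.

Let r be the greatest rank of R over all models, with any numbers of unseen values. It is finite because the number of rows is fixed. Take numbers of values large enough that r is attained and Lemma 3 applies. The minors of R are polynomials in the mechanisms, so almost every such model has rank r. Choose one to which Lemma 3(a) applies.

The original R is obtained from that of the enlargement by adding columns together. So the enlargement also has rank r. Its function g lies in the kernel of R but not in the kernel of R⁺. Hence R⁺ has a nonzero minor of order r + 1.

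Let L bound the numbers of values of the unseen variables in the enlargement. Whenever all unseen variables have at least L values, the enlargement is still available, by giving the extra values probability zero. That minor is then a nonzero polynomial in the mechanisms. So almost every model has rank R⁺ > r ≥ rank R. Q.E.D.

**Proof of Corollary 1.** Take the enlargement and the function g(X, Y) from Lemma 3(a). Replace Y by a binary variable whose probability of being 1, given its parents in G, is the conditional expectation of (1 + εg(x, Y))/2. Here ε > 0 is small. Nothing else changes, since Y has no children.

Now P(Y = 1 | w) = 1/2 for every w with X = x, whereas $P_x(Y=1)\neq1/2$. In all nearby models, these conditional probabilities still lie strictly on one side of $P_x(Y=1)$. No mixture of them equals it. Q.E.D.

For Theorem 2, fix a model whose screening variables have strictly positive mechanisms. For T containing $*$, let $\mathcal L(T)$ be the space of functions F(w) with the following property: after any sequence of deletions and restrictions starting from T, including the empty sequence, the resulting function depends only on the final set and its parents. Thus $\mathcal L(W^*)=\mathcal N^\perp$. A step from T to T′ carries $\mathcal L(T)$ into $\mathcal L(T')$.

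A *basic function* of T on K has the form

$$\psi_K\,Q[T\setminus K],\qquad \psi_K=\prod_{v\in K}\psi_v .$$

Here K is connected and $*\in K\subseteq T$. For $v\neq *$, the factor $\psi_v$ is a function of v and its parents that sums to zero over v. The factor $\psi_*$ is any function of the parents of $*$.

Every basic function is realized by an enlargement. Apply Lemma 2 to the single set K, with $*$ a fair sign and with $*\,\psi_*/2$ as its function. Summing (3) over $*$ shows that Q is unchanged on all subsets of W. With $g=E'[*\mid O]/\eta$, formula (3) gives

$$Q'_g[T]=\psi_K\,Q[T\setminus K]. \tag{5}$$

In particular, by (F1)–(F3), the basic functions of T lie in $\mathcal L(T)$.

**Lemma 4.** *Let B be a set of members of $T\setminus\{*\}$ that are childless in T. If $F\in\mathcal L(T)$ sums to zero over each member of B, then F is a sum of basic functions of T on sets containing B.*

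Proof. We use induction on |T| and, for fixed T, downward induction on |B|. There are three cases.

*T is not connected.* Let T′ be the district containing $*$, and put T″ = T∖T′. Then F = F′Q[T″] with $F'\in\mathcal L(T')$.

Suppose some b in B lies in T″. Then F′ does not depend on b, so $0=\sum_bF=F'\,Q[T''\setminus\{b\}]$, and F = 0.

Otherwise B ⊆ T′. Since Q[T″] depends on no member of B, the function F′ sums to zero over each. Expand F′ by induction and multiply by Q[T″]. By (F3), Q[T′∖K] Q[T″] = Q[T∖K], as required.

*T is connected and has a childless member v outside $B\cup\{*\}$.* The function $\sum_vF$ lies in $\mathcal L(T\setminus\{v\})$ and sums to zero over each member of B. By induction,

$$\sum_vF=\sum_j\psi^j_{K_j}\,Q[T\setminus(K_j\cup\{v\})],\qquad B\subseteq K_j\subseteq T\setminus\{v\}.$$

Put $F_1=\sum_j\psi^j_{K_j}Q[T\setminus K_j]$, which lies in $\mathcal L(T)$.

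No factor $\psi^j_u$ depends on v, so (F2) gives $\sum_vF_1=\sum_vF$. Each b in B occurs in the j-th term only through $\psi^j_b$, so $\sum_bF_1=0$. Therefore F − F₁ sums to zero over each member of B ∪ {v}, and the downward induction applies to it.

*T is connected and B contains all its childless members other than $*$.* Let A consist of the members of T and its parents that lie outside $B\cup\{*\}$. Each member of A has a child in T. The function F depends only on A ∪ B and sums to zero over each member of B. It is therefore a linear combination of products

$$\prod_{b\in B}\big(\mathbf 1\{b=a_b\}-\mathbf 1\{b=a'_b\}\big)\prod_{u\in A}\mathbf 1\{u=a_u\},\qquad a'_b\ne a_b .$$

To write such a product as a basic function, give every $v\in T\setminus\{*\}$ the factor $\mathbf 1\{v=a_v\}-\mathbf 1\{v=a'_v\}$, where $a'_v\neq a_v$. For each u in A, give the factor $\mathbf 1\{u=a_u\}$ to one child of u in T. The result is the displayed product, written as a basic function on K = T. Q.E.D.

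**Proof of Theorem 2.** Both $h_0$ and the exchanges are computed from P(W) and $P_x(W)$. In every model with these distributions, $h_0$ is valid and adding exchanges changes nothing. This proves sufficiency.

Conversely, let h be valid in all those models, and let F be a basic function of $W^*$. By (5), one of those models has a function g with $Q'_g[W^*]=F$. Both h and $h_0$ are valid there, so $\sum_w(h(w)-h_0(w))F(w)=0$.

By Lemma 4 with B empty, the basic functions span $\mathcal L(W^*)=\mathcal N^\perp$. Hence $h-h_0\in\mathcal N$. Q.E.D.

**Proof of Theorem 3.** Assume (c). For a district K ≠ C, run the process of Lemma 1, deleting $*$ first. By (F2) and (F4), it computes Q[K] from P(W). So Q[D∖C], and with it $h_0$, is computed from P(W). This proves (a).

The computation uses only sums, products and quotients. Over a common denominator, $h_0(w)$ is therefore proportional to a polynomial in the entries of P(W) with nonnegative coefficients. Multiplying by powers of $\sum_wP(w)=1$ and rescaling, we may write these polynomials as

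$$\sum_{w_1,\dots,w_m}c(w;w_1,\dots,w_m)\,P(w_1)\cdots P(w_m),\qquad 0\le c\le1 .$$

We now use the rejection device of Mossel and Peres (2005). Draw m + 1 units, with screening values $w,w_1,\dots,w_m$. Select the first with probability $c(w;w_1,\dots,w_m)$, and otherwise start again. Each round succeeds with the same positive probability. The selected unit has screening value w with probability $h_0(w)P(w)$. Given w, its target has distribution P(O | w). This proves (b).

Assume (b). The distribution μ of the selected unit's screening variables depends only on P(W). Given everything the procedure reads, that unit's target has distribution P(O | w). Hence μ(w)/P(w) is a valid weighting, and (a) follows.

Finally, suppose (c) fails, and apply Lemma 3. If K = C, the enlargement has the same P(W) and no valid weighting. If K ≠ C, the model and its enlargement agree on the original P(W, O) but differ on $P_x(O)$, so no weighting is valid in both. This proves the last assertion and refutes (a). Q.E.D.

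**Proof of Corollary 3.** Let G⁺ be the graph with the added edges. Apply Theorem 3 to G⁺ with screening set W ∪ {Y} and target {Y}. Condition (a) then says exactly that $P_x(Y)$ is identifiable, since one may use the weights $P_x(y)/P(y)$. The new sink has no double arrows, so its district has no obstruction. The other districts of D, and their obstructions, consist of Y and its ancestors in G⁺.

On those vertices, the projection of G⁺ is the projection of $G^*$ for the original problem, with Y renamed $*$. Indeed, a covert path through Y can reach only descendants of Y in G or the vertex $*$. In the original problem, D and all obstructions likewise consist of $*$ and its ancestors. So condition (c) is the same for the two problems. Q.E.D.
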